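# A Tight Lower Bound on the Integer Variables in Exact Formulations for Chance Constrained Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning with stochastic policies under an expected-cost constraint is a linear program. For the Chance-Constrained Stochastic Shortest Path problem (CC-SSP), Alyassi and Khonji gave an exact integer linear program, which can be written with $h|\mathcal S|\lceil\log|\mathcal A|\rceil$ integer variables for states $\mathcal S$, actions $\mathcal A$ and horizon $h$. We show that this number is optimal up to a constant factor. Consider any exact mixed-integer linear or semidefinite formulation for Markov policies in which the utilities appear only in the objective. If it has size $m$ and $k$ integer variables, then $k+\log m=\Omega(h|\mathcal S|\log|\mathcal A|)$ in the worst case. One chance constraint with a fixed budget suffices, and the policies may be deterministic or stochastic. The hard instances have time-dependent data in general, and stationary data when $|\mathcal A|\ge h^2$ or $h=4$. For formulations of the deterministic problem that take the risk budget as a right-hand side, we prove $k\ge(h-1)(|\mathcal S|-3)\log|\mathcal A|$, whatever their size.

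## I. Introduction

A finite-horizon Markov Decision Process (MDP) can be solved by a dual linear program (LP) whose variables describe a flow of probability. A bound on expected cost adds one row to this LP, provided that stochastic policies are accepted [2].

A chance constraint instead bounds the probability of at least one failure during a run. Alyassi and Khonji [1] showed that this probability is linear in a second flow, which carries only the runs that have not yet failed. They obtain an exact integer linear program (ILP) for CC-SSP by tying the flows together with binary variables at every state and time. Since integer variables largely govern the cost of solving such a program, it is natural to ask whether another formulation could use far fewer.

Earlier work on planning does not settle this. Deterministic policies are NP-hard to optimize, although an approximation scheme exists under local transitions [3]. Related hardness results and integer programs are known for multi-objective MDPs [4]. If the policy is told whether a failure has occurred, an LP suffices [5], but its optimum is over a larger class than the Markov policies of [1].

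Unconditional lower bounds on the number of integer variables have been studied in combinatorial optimization. Following [6], Cevallos, Weltge and Zenklusen [7] proved a bound of $\Omega(n/\log n)$ for matchings and cuts. Schade, Sinha and Weltge [8] proved $\Omega(n/\log^2n)$ for stable set and knapsack. For formulations without integer variables, the lifting method of [9], [10] has recently been followed by exponential lower bounds [11], [12], including bounds for knapsack [11]. However, the theorem of [7] that transfers LP bounds to $k$ integer variables pays a factor $k^{O(k)}$. It therefore loses a logarithm even when the LP bound is optimal.

This paper makes two contributions. The main one is that the dual formulation of [1], with its actions written in binary, has the optimal number of integer variables up to a constant factor, in all three parameters at once (Theorem 1). The competing formulation may have exponential size, use semidefinite constraints, depend arbitrarily on the dynamics and the risk budget, and optimize over stochastic Markov policies. It must be exact, and its constraints must not depend on the utilities. The bound holds for time-dependent data, and for stationary data when $|\mathcal A|\ge h^2$ or $h=4$. We know of no earlier lower bound of this kind for CC-SSP.

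The second contribution concerns formulations that, like the ILP of [1], are exact for deterministic policies at every value of a right-hand side $\Delta$. For these, a short argument gives the sharp leading constant when $|\mathcal A|$ is a power of two (Theorem 2).

## II. Formulations of CC-SSP

This section gives (A) the definitions, (B) the upper bound that follows from [1], and (C) the matching lower bound. Logarithms are to base two, and $[n]=\{1,\dots,n\}$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and psd means positive semidefinite.

### A. Problem Definition

A *model* is a tuple $M=\langle\mathcal S,\mathcal A,T,s_0,h,r,\Delta\rangle$, where

- $\mathcal S$ and $\mathcal A$ are finite sets of states and actions;
- $T$ is the transition function, $s_0$ the initial state and $h$ the horizon;
- $r(s)$ is the probability of failure on a visit to $s$;
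- $\Delta$ is the risk budget.

An instance is a model together with a non-negative utility $U(s,a)$. The data are *stationary* if $T$ and $U$ do not depend on time, as in [1]. We also consider time-dependent $T$ and $U$. The ILP of [1] covers them unchanged, since it has separate variables for each step.

A deterministic policy $\pi$ maps a state and a time to an action. Its value and execution risk are
$$V_U(\pi)=\mathbb E\sum_{t=0}^{h-1}U(S_t,\pi(S_t,t)),\qquad \mathrm{Er}(\pi)=1-\mathbb E\prod_{t=0}^{h}\bigl(1-r(S_t)\bigr).$$
The second expression solves the recursion in [1, Lemma 1]. As there, a failure does not end the run.

Let $\mathrm{OPT}(U)$ be the largest expected value of a lottery over deterministic policies whose expected risk is at most $\Delta$. A stochastic Markov policy is such a lottery, since its action at each state and time can be drawn in advance. Thus $\mathrm{OPT}(U)$ is at least both the deterministic and the stochastic optimum.

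**Definition 1.** An *$(m,k)$-formulation* of $M$, where $m\ge1$, consists of the following.

- A set $\mathcal F$ defined by linear equations and a constraint $G(w)\succeq0$, where $G$ is an affine map into symmetric $m\times m$ matrices. A point $w\in\mathcal F$ is *feasible* if $k$ designated coordinates are integers.
- A feasible point $w_\pi$ for every deterministic policy with $\mathrm{Er}(\pi)\le\Delta$.
- An affine function $f_U$ for every utility $U$, such that $f_U(w_\pi)=V_U(\pi)$ for these policies and $f_U(w)\le\mathrm{OPT}(U)$ for all feasible $w$.

A diagonal $G$ gives a mixed-integer linear program with $m$ inequalities. Coefficients are arbitrary reals, integer variables may be unbounded, and continuous variables and equations are not counted. The definition includes formulations that are exact for deterministic policies, for stochastic policies, or for lotteries. Some independence from $U$ is necessary, since otherwise the constraints could simply name an optimal policy.

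### B. ILP Formulation

The ILP of [1] satisfies Definition 1. Its integer variables are binary selectors $z_{s,t,a}$, and we may require $\sum_a z_{s,t,a}=1$.

The standard logarithmic encoding [13] reduces their number. Give the actions distinct codes in $\{0,1\}^{\lceil\log|\mathcal A|\rceil}$, relax the selectors to $[0,1]$, and require $\sum_a z_{s,t,a}\,\mathrm{code}(a)$ to be integral. The codes are vertices of a cube, so this forces a single action. Every model therefore has a formulation with
$$m=O(h|\mathcal S||\mathcal A|),\qquad k\le h|\mathcal S|\lceil\log|\mathcal A|\rceil. \tag{1}$$
With an expected-cost constraint in place of the chance constraint, the dual LP would satisfy Definition 1 with the same size and $k=0$.

### C. Lower Bound

**Theorem 1.** *There are absolute constants $c>0$ and $N_0$ with the following property. For all sizes $|\mathcal S|\ge10$, $|\mathcal A|\ge2$ and $h\ge4$ with $h|\mathcal S|\ge N_0$, there is a time-dependent model whose every $(m,k)$-formulation satisfies*
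$$k+\log m\ \ge\ c\,h|\mathcal S|\log|\mathcal A|.$$
*If $|\mathcal A|\ge h^2$ or $h=4$, the model can be chosen stationary, and the bound holds even for formulations that handle only stationary utilities.*

In particular, formulations of size up to $|\mathcal A|^{ch|\mathcal S|/2}$ save at most a constant factor over the integer variables in (1).

## III. Proof of the Lower Bound

We (A) embed a selection problem in CC-SSP, (B) fix the integer variables while retaining a $24^{-k}$ fraction of the solutions, and (C) express what remains as a sum of squares. Part (D) combines these steps. The three lemmas are proved in the appendix.

### A. Reduction to CC-SSP

Let $p\ge1$, $q\ge2$ and $h\ge4$. A *slot* is a pair $e=(i,t)\in[p]\times[h-3]$. A *selection* $\mathbf a$ puts a symbol $a_e\in[q]$ in each slot. Given integer weights $b_e(a)$ and profits $\phi_e(a)\in[0,1]$, write
$$\mathcal Z=\Bigl\{\mathbf a:\sum_e b_e(a_e)=0\Bigr\},\qquad \phi(\mathbf a)=\sum_e\phi_e(a_e).$$

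**Lemma 1.** *For any weights with $\mathcal Z\ne\emptyset$, there is a stationary model with $4p+6$ states, $(h-1)q$ actions and horizon $h$, and there are deterministic policies $\pi_{\mathbf a}$, $\mathbf a\in\mathcal Z$, of risk $\Delta$, with the following property. For every choice of profits there are a stationary utility $U$ and numbers $V_0$ and $\gamma>0$ such that*
$$V_U(\pi_{\mathbf a})=V_0+\gamma\phi(\mathbf a),\qquad \mathrm{OPT}(U)=V_0+\gamma\max_{\mathcal Z}\phi .$$
*With time-dependent data, $q$ actions suffice.*

The construction uses the fact that a run which fails twice is charged only once. Two decisions on the same run therefore contribute a product to the risk. We arrange these products to form the square $(\sum_e b_e(a_e))^2$, which randomization cannot cancel.

### B. Fixing the Integer Variables

**Lemma 2.** *Let $Y$ be a finite nonempty set and $\zeta:Y\to\mathbb Z^k$. There are $\zeta^*\in\mathbb Z^k$ and $Y'\subseteq Y$ with $|Y'|\ge24^{-k}|Y|$ such that*
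$$2\zeta^*-\zeta(y)\in\operatorname{conv}\zeta(Y)\qquad\text{for all }y\in Y'.$$

Thus each member of $Y'$ has weight at least $1/2$ in some mixture whose integer coordinates equal $\zeta^*$. This is the step that avoids the factor $k^{O(k)}$ of [7]. Its proof combines a parity argument, related to the midpoint lemma of [14], with a variant of the volume inequality of Milman and Pajor [15].

### C. Sums of Squares

For $u\in\{\pm1\}^n$ and $I\subseteq[n]$, let $\chi_I(u)=\prod_{j\in I}u_j$. We use the following theorem of Grigoriev [16] and Schoenebeck [17].

**Fact 1.** *There are constants $c_1\in\mathbb N$ and $c_2>0$ such that, for every large $n$, there is a system of $c_1n$ equations $u_iu_ju_l=\pm1$, each on three distinct variables, with these properties.*

- *The fraction $\mathrm{val}(u)$ of satisfied equations is at most $5/8$ for every $u\in\{\pm1\}^n$.*
- *For some integer $d\ge c_2n$, there is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2d$ on the cube such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le d$, and the indicator of each equation has value $1$.*

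Positivity on $(\chi_I\pm\chi_J)^2$ shows that $|\tilde{\mathbb E}\chi_I|\le1$ for $|I|\le2d$. We set $\tilde{\mathbb E}\chi_I=0$ for larger $I$.

For an integer $Q\ge2$, consider *tables* $x=(x_1,\dots,x_n)\in(\{\pm1\}^Q)^n$ and *pointers* $y\in[Q]^n$. Write $x_y=(x_j(y_j))_{j\in[n]}$. Expectations over $x$ and $y$ are uniform.

**Lemma 3.** *Let $R(x)$ be psd matrices of a common order. There are psd block matrices $\Gamma_y=(\Gamma_y[I,J])_{I,J\subseteq[n]}$ such that*
$$\mathbb E[R(x)\mid x_y=u]=\sum_{I,J}Q^{-(|I|+|J|)/4}\chi_I(u)\chi_J(u)\,\Gamma_y[I,J]$$
*for all $y$ and $u$, and $\mathbb E_y\|\Gamma_y\|^2\le\mathbb E_x\|R(x)\|^2$.*

The strategy of turning a factorization into a sum of squares is due to Lee, Raghavendra and Steurer [9]. Without integer variables, exponential bounds of the kind Lemma 3 yields appear in [11], [12], and we do not claim them as new. We prove the lemma because we need this particular form.

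### D. Proof of Theorem 1

*Step 1: The instance.* Put $p=\lfloor(|\mathcal S|-6)/4\rfloor$. The number of slots is $N=p(h-3)\ge h|\mathcal S|/52$. For now, let $q\ge2$ be arbitrary, and set
$$Q_0=\lceil2^{8/c_2}\rceil,\qquad Q=\max\{Q_0,\lfloor(q-1)^{1/3}\rfloor\},\qquad n=\Bigl\lfloor\frac N{c_1Q_0^3}\Bigr\rfloor .$$
Then $Q_0^3(q-1)\ge Q^3$ and $Q^6\ge(Q+1)^3\ge q$.

Take the system of Fact 1 and give each equation its own group of $Q_0^3$ slots. Call the symbol $q$ *blank*. Within a group, let each pair of a slot and a non-blank symbol name a triple in $[Q]^3$, so that every triple is named. The triple specifies pointers for the three variables of the equation. Impose two conditions:

- every group contains exactly one non-blank symbol;
- any two equations that share a variable specify the same pointer for it.

These conditions form a list of equations $\sum_e b_e^{(l)}(a_e)=0$ with integer terms, after constants are absorbed into one slot. As in the usual reductions to knapsack [18], let $b_e=\sum_l L^l\,b_e^{(l)}$, where the integer $L$ exceeds the absolute value of every possible left-hand side. Then $\mathcal Z$ is exactly the set of selections meeting the conditions. Every member of $\mathcal Z$ agrees with some pointer vector, and every $y\in[Q]^n$ has an encoding $\mathbf a(y)\in\mathcal Z$.

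For tables $x$, give a non-blank symbol profit $1/(c_1n)$ if the three entries it points to satisfy its equation. All other profits are zero. Then $\phi(\mathbf a(y))=\mathrm{val}(x_y)$ and $\max_{\mathcal Z}\phi\le5/8$.

Apply Lemma 1. The model does not depend on $x$. Take any $(m,k)$-formulation of it, and let $w_y$ be the point of $\pi_{\mathbf a(y)}$. Using the utility that corresponds to $x$, define $\ell_x=5/8-(f_U-V_0)/\gamma$. This affine function satisfies
$$\ell_x(w_y)=\tfrac58-\mathrm{val}(x_y),\qquad \ell_x(w)\ge0\ \text{ for all feasible }w. \tag{2}$$

*Step 2: One slice.* Apply Lemma 2 to $Y=[Q]^n$, with $\zeta(y)$ the integer coordinates of $w_y$. For each $y\in Y'$ there is a distribution $\mathcal D_y$ on $Y$ such that
$$w'_y=\tfrac12w_y+\tfrac12\mathbb E_{y'\sim\mathcal D_y}w_{y'}$$
lies in the slice $\mathcal F^*$ of $\mathcal F$ on which the integer coordinates equal $\zeta^*$. Every point of $\mathcal F^*$ is feasible, so $\ell_x\ge0$ there.

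By semidefinite duality, $\ell_x(w)=\lambda_x+\langle\Lambda_x,G(w)\rangle$ on $\mathcal F^*$ for some $\lambda_x\ge0$ and $\Lambda_x\succeq0$. (Slater's condition holds after restricting to the affine hull of $\mathcal F^*$ and to the range of $G$ at a relative interior point; see also [19].) Hence there are psd matrices of order $m+1$ with
$$\langle R(x),B(y)\rangle=\ell_x(w'_y)\in[0,1],\qquad y\in Y'. \tag{3}$$

Let $\bar B$ be the average of $B(y)$ over $Y'$. Replace $R(x)$ by $\bar B^{1/2}R(x)\bar B^{1/2}$ and $B(y)$ by $\bar B^{-1/2}B(y)\bar B^{-1/2}$, inverting on the range of $\bar B$. This preserves (3). Afterwards $\|R(x)\|\le\operatorname{tr}R(x)\le1$, and the average trace of $B(y)$ is at most $m+1$.

At least half of the $y\in Y'$ have $\operatorname{tr}B(y)\le2(m+1)$. Lemma 3 gives $\mathbb E_y\|\Gamma_y\|^2\le1$. We can therefore fix one $y\in Y'$ with
$$\|B(y)\|\le2(m+1),\qquad\|\Gamma_y\|^2\le2\cdot24^k. \tag{4}$$

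*Step 3: Two estimates.* Let $g(u)=\mathbb E[\ell_x(w'_y)\mid x_y=u]$. Fix an equation and a pointer vector $y'$, and condition on $x_y=u$. If $y'$ agrees with $y$ on the variables of the equation, then $x_{y'}$ satisfies it exactly when $u$ does. Otherwise $x_{y'}$ satisfies it with probability $1/2$. So $\tilde{\mathbb E}$ assigns this conditional probability the value $1$ or $1/2$. By (2),
$$\tilde{\mathbb E}g\le\tfrac58-\tfrac12-\tfrac14=-\tfrac18. \tag{5}$$

On the other hand, the scalar matrix $H[I,J]=\langle\Gamma_y[I,J],B(y)\rangle$ is psd. By (3) and Lemma 3,
$$\tilde{\mathbb E}g=\sum_{I,J}Q^{-(|I|+|J|)/4}H[I,J]\,\tilde{\mathbb E}[\chi_I\chi_J].$$
The terms with $|I|,|J|\le d$ come from a sum of squares of polynomials of degree at most $d$, so their total is non-negative. There are at most $4^n$ other terms. By Cauchy–Schwarz, their total has absolute value at most $Q^{-d/4}2^n\|\Gamma_y\|\,\|B(y)\|$. With (4) and (5), this gives
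$$\tfrac18\le Q^{-d/4}\,2^n\,(2\cdot24^k)^{1/2}\cdot2(m+1).$$
Since $d\ge c_2n$ and $\log Q\ge8/c_2$, we obtain
$$3k+\log m\ge\frac{c_2}8\,n\log Q-6.$$
For $N_0$ large enough, it follows that $k+\log m\ge c'h|\mathcal S|\log q$ with an absolute constant $c'>0$.

*Step 4: Parameters.* For time-dependent data, take $q=|\mathcal A|$. For stationary data with $|\mathcal A|\ge h^2$, take $q=\lfloor|\mathcal A|/(h-1)\rfloor\ge\sqrt{|\mathcal A|}$. For $h=4$, take the time-dependent model on $\lfloor|\mathcal S|/5\rfloor$ states and make the time part of the state, enlarging $N_0$ if necessary. In each case, unreachable states and duplicate actions bring the model to the required size. ∎

## IV. CC-SSP with a Variable Risk Budget

The ILP of [1] has a property that Definition 1 does not require: the same program works for every $\Delta$. Fix all other data, including $U$. A *budget formulation* is any convex set with $k$ designated integer coordinates, together with affine functions $f$ and $\rho$, such that
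$$\max\{f(w):w\text{ feasible},\ \rho(w)\le\Delta\}$$
is attained and equals the deterministic optimum, for every $\Delta$ at which a feasible policy exists. For these formulations, the midpoint argument of Lubin, Vielma and Zadik [14] applies directly.

**Theorem 2.** *For all sizes $|\mathcal S|\ge4$, $|\mathcal A|\ge2$ and $h\ge2$, there are stationary data for which every budget formulation has $k\ge(h-1)(|\mathcal S|-3)\log|\mathcal A|$.*

**Proof.** Use an initial state, $p=|\mathcal S|-3$ working states, a safe sink and a failing sink. The risk is $1$ at the failing sink and $0$ elsewhere. Number the pairs of a working state and an action by $j(s,a)\in[D]$, where $D=p|\mathcal A|$.

From the initial state or a working state, move to each working state with probability $3^{-D}/p$. From a working state $s$ under action $a$, also move to the failing sink with probability $3^{-j(s,a)}$, and set $U(s,a)=3^{-j(s,a)}$. All remaining probability goes to the safe sink, and all other utilities are zero. Then
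$$\mathrm{Er}(\pi)=V_U(\pi)=\frac1p\sum_{t=1}^{h-1}\ \sum_{s\text{ working}}3^{-Dt-j(s,\pi(s,t))}.$$
So $pV_U(\pi)$ takes $|\mathcal A|^{(h-1)p}$ distinct values, each with a finite ternary expansion using only the digits $0$ and $1$. None is the average of two others: the sum of two distinct values has a digit $1$, whereas twice a value does not.

For each policy value $v$, take an optimal point at $\Delta=v$. It has $f=v$ and $\rho\le v$. Suppose that the points for $v\ne v'$ have the same integer coordinates modulo $2$. Their midpoint is then feasible, so some policy has value at least $(v+v')/2$ and risk at most $(v+v')/2$. Its value must equal $(v+v')/2$, a contradiction. Hence $2^k\ge|\mathcal A|^{(h-1)p}$. ∎

When $|\mathcal A|$ is a power of two, the ratio between this bound and (1) tends to one as $h$ and $|\mathcal S|$ grow.

## V. Conclusion

In the worst case, an exact formulation of CC-SSP with Markov policies and utility-independent constraints needs either exponential size or a constant fraction of the integer variables in (1). Stochastic policies and semidefinite constraints do not change this.

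Two questions remain. We have not shown that the bound of Theorem 1 holds for stationary data with few actions and a long horizon. Also, the reduction uses very small probabilities and utility differences, so it gives no lower bound for formulations that are allowed a fixed approximation error.

## Appendix

### A. Proof of Lemma 1

*States.* The model has the following $4p+6$ states:

- the initial state $s_0$ and one waiting state;
- $p$ *writers* and $p$ *readers*;
- pairs of *gates* $g_i^0,g_i^1$ for $i\in[p]\cup\{*\}$;
- a pair of absorbing states $o^0,o^1$.

The risk is $1/2$ at $s_0$, $1$ at states with superscript $1$, and $0$ elsewhere. To *enter a pair with safety $\sigma$* means to enter its member $0$ with probability $\sigma$ and its member $1$ otherwise.

*Transitions.* An action is a pair $(t,a)\in[h-1]\times[q]$, and we call $t$ its *tag*. Actions matter only at writers and readers. Write $e=(i,t)$.

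- From $s_0$, stay with probability $1/2$, and otherwise move to a uniformly random writer.
- From writer $i$ under $(t,a)$, enter $g_i$ with probability $\eta$ and safety $\alpha_e(a)$, enter $g_*$ with probability $\eta$ and safety $\beta_e(a)$, and enter $o$ with probability $1/2$ and safety $\sigma_e(a)$. Otherwise move to $o^1$.
- From either member of $g_i$, $i\in[p]$, move to reader $i$.
- From either member of $g_*$, move to a uniformly random reader with probability $1/3$, and otherwise to the waiting state.
- From the waiting state, move to a uniformly random reader with probability $1/2$, and otherwise stay.
- From reader $i$ under $(t,a)$, enter $o$ with safety $\tau_e(a)$.

Under every policy, a given writer is occupied at time $t\ge1$ with probability $\mu_t=2^{-t}/p$. Given this event, no failure has occurred with probability $2^{-t}$.

A run in $g_*$ at time $t+1$ reaches a given reader at time $t'+2$, for $t'\ge t$, with probability $\kappa_{t'-t}2^{t-t'}/(3p)$. Here $\kappa_0=1$ and $\kappa_j=2$ for $j\ge1$. Summing over both kinds of gate, a given reader is occupied at time $t+2$ with probability $\eta\nu_t$, where $\nu_t=\frac23(t+1)\mu_t$. This is also independent of the policy.

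*Parameters.* Let $W=1+\max|b_e(a)|$. For slots, that is, for $t\le h-3$, set
$$\begin{aligned}
\tau_e(a)&=\lambda2^t\bigl(W+b_e(a)\bigr), &\qquad \alpha_e(a)&=2^t(\nu_t/\mu_t)\,\tau_e(a),\\
\beta_e(a)&=\delta2^t\bigl(W-b_e(a)\bigr), & \sigma_e(a)&=2^{-t}-\eta\,\psi_e(a).
\end{aligned}$$
For $t>h-3$, set $\tau_e=\alpha_e=\beta_e=0$ and $\sigma_e=2^{-t}$. Fix $\lambda>0$ so small that all $\tau_e,\alpha_e\le1$. We choose $\delta$, then $\psi$, then $\eta$ below.

Define a non-negative utility $U_0$. Under action $(t,a)$, it equals
$$1-\frac{4^{-t}}4+\frac{\eta\nu_t}{2\mu_t}\tau_e(a)^2\ \text{ at writer }i,\qquad 1-\frac{\tau_e(a)^2}2\ \text{ at reader }i,$$
and it is zero elsewhere. We determine the deterministic policies that maximize
$$\Phi(\pi)=V_{U_0}(\pi)+1-\mathrm{Er}(\pi).$$

*Punctual policies.* Call $\pi$ *punctual* if every writer uses tag $t$ at every time $t\in[h-1]$. For such a policy and a slot $e=(i,t)$, let $a_e$ be the symbol used by writer $i$ at time $t$. Let $\xi_e$ be the safety chosen by reader $i$ at time $t+2$. Below, $b_e,\tau_e,\beta_e,\psi_e$ are evaluated at $a_e$, and $e'=(i',t')$ also ranges over slots. Summing over the routes of a run gives
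$$V_{U_0}(\pi)=V_0+\frac\eta2\sum_e\nu_t(\tau_e^2-\xi_e^2), \tag{6}$$
$$\begin{aligned}
1-\mathrm{Er}(\pi)={}&C-\frac\eta2\sum_e2^{-t}\mu_t\psi_e+\eta\sum_e\nu_t\tau_e\xi_e+\eta\sum_e2^{-t}\mu_t\theta_t\beta_e\\
&+\frac{\eta\delta}{3p^2}\sum_{e,e':\,t\le t'}\kappa_{t'-t}(W-b_e)\,2^{-t'}\xi_{e'}.
\end{aligned} \tag{7}$$
The constants $V_0$ and $C$ are the same for all punctual policies. The number $\theta_t$ is the probability that a run in $g_*$ at time $t+1$ meets no reader before time $h$. The four sums in (7) account, in order, for runs that go from a writer directly to $o$, through $g_i$, through $g_*$ without a reader's action, and through $g_*$ with one.

*Choice of $\delta$.* Call a punctual policy *faithful* if $\xi_e=\tau_e(a_e)$ for every slot. Each selection $\mathbf a$ has a faithful policy $\pi_{\mathbf a}$, in which reader $i$ plays $(t,a_e)$ at time $t+2$. If $\pi$ is punctual with symbols $\mathbf a$, then (6) and (7) give
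$$\Phi(\pi)-\Phi(\pi_{\mathbf a})=\eta\Bigl(-\frac12\sum_e\nu_t(\xi_e-\tau_e)^2+O(\delta)\Bigr),$$
where the implied constant is independent of $\delta$, $\psi$ and $\eta$. The numbers $\xi_e$ and $\tau_e$ lie in a finite set that is already fixed. Choose $\delta>0$ so small that this difference is negative unless $\pi$ is faithful, and that all $\beta_e\le1$.

*Choice of $\psi$.* For a faithful policy, $2^{-t'}\xi_{e'}=\lambda(W+b_{e'})$. Moreover,
$$\sum_{e,e':\,t\le t'}\kappa_{t'-t}\,b_eb_{e'}=\Bigl(\sum_eb_e\Bigr)^2.$$
The last three terms of (7) therefore total
$$\eta\sum_e\omega_e(a_e)-\frac{\eta\delta\lambda}{3p^2}\Bigl(\sum_eb_e\Bigr)^2,$$
for some functions $\omega_e$ of a single symbol that do not depend on $\psi$ or $\eta$. Set $\psi_e=2^{t+1}\omega_e/\mu_t$. Every faithful policy then has
$$V_{U_0}(\pi)=V_0,\qquad 1-\mathrm{Er}(\pi)=C-\frac{\eta\delta\lambda}{3p^2}\Bigl(\sum_eb_e(a_e)\Bigr)^2. \tag{8}$$

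*Choice of $\eta$.* Let $\pi$ be any deterministic policy, and let $\hat t(i,t)$ be the tag used by writer $i$ at time $t$. As $\eta\to0$, the value $\Phi(\pi)$ tends to a constant independent of $\pi$, minus
$$\frac14\sum_{i=1}^p\sum_{t=1}^{h-1}\mu_t\bigl(2^{-t}-2^{-\hat t(i,t)}\bigr)^2.$$
There are finitely many policies. So for small $\eta>0$, every maximizer of $\Phi$ is punctual, and all transition probabilities are valid. Fix such an $\eta$.

By the choice of $\delta$ and by (8), the maximizers of $\Phi$ are exactly the faithful policies with symbols in $\mathcal Z$. The maximum is $V_0+C$, and all maximizers have risk $\Delta:=1-C$.

*Profits.* Obtain $U$ from $U_0$ by adding $\gamma\phi_e(a)/\mu_t$ at writer $i$ under action $(t,a)$, for each slot $e=(i,t)$. This adds $\gamma\phi(\mathbf a)$ to the value of a punctual policy with symbols $\mathbf a$. Policies that do not maximize $\Phi$ fall short by a fixed positive amount. Hence, for small $\gamma>0$, every deterministic policy satisfies
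$$V_U(\pi)+1-\mathrm{Er}(\pi)\le V_0+C+\gamma\max_{\mathcal Z}\phi.$$
Averaging over a lottery of risk at most $\Delta$ gives $\mathrm{OPT}(U)\le V_0+\gamma\max_{\mathcal Z}\phi$. The best $\pi_{\mathbf a}$ with $\mathbf a\in\mathcal Z$ attains this value.

For the time-dependent version, at time $t$ allow writers only tag $t$ and readers only tag $t-2$. Allow one arbitrary tag wherever the state is unreachable or the action has no effect. This leaves $q$ actions, adds no policies and keeps every $\pi_{\mathbf a}$, so the same conclusions hold. ∎

### B. Proof of Lemma 2

*An integer mean.* Choose $Y_1\subseteq Y$ with $|Y_1|\ge2^{-k}|Y|$ such that $\zeta(Y_1)$ lies in one coset $\Lambda$ of $2\mathbb Z^k$.

Consider all decompositions of the uniform distribution on $Y_1$ into non-negative measures $\mu_v$, indexed by the finite set $\Lambda\cap\operatorname{conv}\zeta(Y_1)$, such that
$$\sum_y\mu_v(y)\,(\zeta(y)-v)=0\qquad\text{for each }v.$$
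They form a compact set, which is nonempty because each $y$ can be assigned to $v=\zeta(y)$. Take one that minimizes $\sum_v\mu_v(Y_1)\,|v|^2$.

Suppose that two distinct indices $v,v'$ with nonzero measures are congruent modulo $4$. Then $(v+v')/2$ is also an index. Moving small multiples of $\mu_v$ and $\mu_{v'}$ of equal mass to this index preserves the constraints and decreases the objective, a contradiction.

The coset $\Lambda$ has $2^k$ classes modulo $4$, so some $\mu_v$ has mass at least $2^{-k}$. Normalize it to a distribution $\mu$. Then
$$\mu(y)\le4^k/|Y|\qquad\text{for all }y. \tag{9}$$

Under $\mu$, the vector $Z(y)=\zeta(y)-v$ has mean zero and takes values in $2\mathbb Z^k$. Let $K$ be the convex hull of its support. We work in the span of $K$, which has dimension $l\le k$ and in which $0$ is interior to $K$. If $l=0$, take $\zeta^*=v$ and $Y'=\operatorname{supp}\mu$. Assume from now on that $l\ge1$.

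*An entropy bound.* For $s\in K$, put $K_s=(K-s)\cap(s-K)$. Convexity gives $K_{\theta s+(1-\theta)s'}\supseteq\theta K_s+(1-\theta)K_{s'}$ for $\theta\in[0,1]$. By the Brunn–Minkowski inequality, $\log\operatorname{vol}K_s$ is concave in $s$.

Write $\mathrm{Ent}$ for differential entropy. Let $H$ be the supremum of $\mathrm{Ent}(X)$ over mean-zero random vectors in $K$ with bounded density. It is finite, since it lies between $\log\operatorname{vol}K_0$ and $\log\operatorname{vol}K$.

Take independent copies $X,X'$ of such a vector, and let $S=(X+X')/2$. Then $S$ belongs to the same class, and $(X-X')/2\in K_S$. A change of variables and Jensen's inequality give
$$\begin{aligned}
2\,\mathrm{Ent}(X)-l&=\mathrm{Ent}(S)+\mathrm{Ent}\bigl(\tfrac{X-X'}2\,\big|\,S\bigr)\\
&\le H+\mathbb E\log\operatorname{vol}K_S\le H+\log\operatorname{vol}K_0 .
\end{aligned}$$
Taking the supremum over $X$ yields
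$$H\le\log(2^l\operatorname{vol}K_0). \tag{10}$$

*A large cluster.* Now let $X$ be uniform on $K_0$ and independent of $Z$. The vector $(2Z+X)/3$ lies in $K$ and has mean zero. Its density at $s$ is
$$3^l\,\Pr[2Z\in3s-K_0]\,/\operatorname{vol}K_0 .$$
Entropy is at least minus the logarithm of the largest density. By (10), some $s$ therefore has $\Pr[2Z\in3s-K_0]\ge6^{-l}$. Let $Y'$ consist of the $y\in\operatorname{supp}\mu$ in this event. By (9), $|Y'|\ge24^{-k}|Y|$.

Fix $y_0\in Y'$ and put $\zeta^*=v+Z(y_0)/2\in\mathbb Z^k$. Since $K_0$ is convex and symmetric, $Z(y_0)-Z(y)\in K_0$ for every $y\in Y'$. Hence
$$2\zeta^*-\zeta(y)=v+Z(y_0)-Z(y)\in v+K\subseteq\operatorname{conv}\zeta(Y).\qquad∎$$

### C. Proof of Lemma 3

*One table.* Let $n=1$ and fix $y\in[Q]$. Put $R_\pm=\mathbb E[R(x)\mid x(y)=\pm1]$, and define
$$P=\frac{R_+^{1/2}+R_-^{1/2}}2,\qquad D=\frac{R_+^{1/2}-R_-^{1/2}}2,\qquad
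\Gamma_y=\begin{pmatrix}P\\Q^{1/4}D\end{pmatrix}\begin{pmatrix}P\\Q^{1/4}D\end{pmatrix}^{\!\top}.$$
The matrix $\Gamma_y$ is psd, and the required identity is $(P+uD)^2=R_u$ for $u=\pm1$. We also have
$$\bar R:=\mathbb E R(x)=P^2+D^2,\qquad \hat R_y:=\mathbb E[x(y)R(x)]=PD+DP.$$

Work in an eigenbasis of $D$. Since $P\pm D\succeq0$, we have $(P^2)_{ii}\ge P_{ii}^2\ge D_{ii}^2$, and so $\operatorname{tr}D^4\le\operatorname{tr}P^2D^2$. Since $P\succeq0$, we have $\operatorname{tr}PDPD\ge0$. Therefore
$$\operatorname{tr}D^4\le\operatorname{tr}\bar RD^2\le2\operatorname{tr}P^2D^2\le\|PD+DP\|^2=\|\hat R_y\|^2 .$$
Using $\|XX^\top\|=\|X^\top X\|$, we obtain
$$\begin{aligned}
\|\Gamma_y\|^2&=\bigl\|\bar R+(\sqrt Q-1)D^2\bigr\|^2\\
&=\|\bar R\|^2+2(\sqrt Q-1)\operatorname{tr}\bar RD^2+(\sqrt Q-1)^2\operatorname{tr}D^4\\
&\le\|\bar R\|^2+Q\,\|\hat R_y\|^2 .
\end{aligned}$$
The functions $1,x(1),\dots,x(Q)$ are orthonormal. Averaging over $y$ and applying Bessel's inequality gives
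$$\mathbb E_y\|\Gamma_y\|^2\le\|\bar R\|^2+\sum_{y=1}^Q\|\hat R_y\|^2\le\mathbb E_x\|R(x)\|^2. \tag{11}$$

*Several tables.* Start from $\Gamma^{(0)}=R$. Suppose that $\Gamma^{(j-1)}$ is a psd-valued function of $y_1,\dots,y_{j-1}$ and $x_j,\dots,x_n$. Apply the one-table construction to $x_j$, with the other arguments fixed. This gives a psd-valued function $\Gamma^{(j)}$ of $y_1,\dots,y_j$ and $x_{j+1},\dots,x_n$, of twice the order. By (11), $\mathbb E\|\Gamma^{(j)}\|^2\le\mathbb E\|\Gamma^{(j-1)}\|^2$.

Let $E_0$ be the identity matrix and $E_j=(1,\,Q^{-1/4}u_j)^\top\otimes E_{j-1}$. The one-table identity gives
$$E_j^\top\Gamma^{(j)}E_j=\mathbb E_{x_j}\bigl[E_{j-1}^\top\Gamma^{(j-1)}E_{j-1}\,\big|\,x_j(y_j)=u_j\bigr].$$
The tables are independent, so by induction $E_n^\top\Gamma^{(n)}E_n=\mathbb E[R(x)\mid x_y=u]$. The block of $E_n$ indexed by $I\subseteq[n]$ is $Q^{-|I|/4}\chi_I(u)$ times the identity. Thus $\Gamma_y=\Gamma^{(n)}$ has both required properties. ∎
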